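\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}

\newcommand{\av}{\mathbf{a}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\R}{\mathbb{R}}

\title{On the Nuclear Norm Heuristic for Rank-One Hankel Completion:\\ A Proof by Pairing Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Pelckmans proved that nuclear norm minimization recovers the $n\times n$ Hankel matrix of a stable system with one real pole from the first $n$ terms of its impulse response. This note gives a short proof of their theorem, including uniqueness. The proof diagonalizes an arbitrary completion, expands one square, and pairs the index $i$ with $n-1-i$. It needs neither subgradients nor the construction of a dual certificate. Complex poles and noisy data are discussed as by-products.
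\end{abstract}

\section{Introduction}

The nuclear norm is the usual convex substitute for the rank of a matrix \cite{rfp}. A basic test of this substitute in systems theory is whether it continues a first order impulse response correctly. Dai and Pelckmans \cite{dp} showed that it does when (1) the pole is real and stable, and (2) the first $n$ terms are known exactly and the next $n-1$ are sought. The known entries then fill a fixed triangle of the Hankel matrix, so guarantees for randomly sampled entries, such as \cite{cr}, do not cover the problem.

The proof in \cite{dp} starts from the subdifferential of the nuclear norm. It constructs a dense certificate matrix, finds its spectral norm through four matrix identities that rest on entrywise computations, and uses a separate injectivity argument for uniqueness. Usevich and Comon \cite{uc1,uc2} extended the result to complex poles and to several poles of sufficiently small modulus; see \cite[Theorems 3.4 and 3.5]{gu} for the statements. Their framework also combines a certificate with an injectivity condition \cite[Section 4]{uc1}.

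The purpose of this note is to show that the spectral theorem is enough. We factor a competing completion, and observe that each known entry makes a combination of just two numbers equal to a square. Optimality and uniqueness both follow from this identity. Writing the nuclear norm through the squared lengths of the rows of a factor is a standard device \cite{srj,rfp}, and sums of squares have been used for rank-one completion with a different relaxation \cite{cd}. The contribution here is the identity and the pairing in Lemmas 1 and 2, which to our knowledge have not been used for this problem.

Section 2 states the theorem and contains its entire proof. Section 3 gives two by-products and some questions.

Vectors are written in boldface and matrices in capitals. The set of real $n\times n$ Hankel matrices is $\mathcal{H}_n$, the Euclidean norm is $\|\cdot\|$, and the sum of the singular values is $\|\cdot\|_*$. Rows and columns are numbered from $0$ to $n-1$, so the triangle $i+j\le n+1$ of \cite{dp} becomes $i+j\le n-1$. We use $0^0=1$.

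\section{Results}

The result to be proved is Theorem 1 of \cite{dp}.

\begin{Theorem}
Let $-1<h<1$, $\hv=[1,h,\dots,h^{n-1}]^T$ and $G_0=\hv\hv^T$. Then $G_0$ is the unique solution of
\begin{equation}\label{eq.opt}
\begin{aligned}
&\min_{G\in\mathcal{H}_n}\ \|G\|_*\\
&\ \text{s.t. } G(i,j)=h^{i+j}\ \text{ for } i+j\le n-1.
\end{aligned}
\end{equation}
\end{Theorem}

\begin{Remark}
The only property of Hankel matrices used below is symmetry. Hence $G_0$ is the unique minimizer even among all real symmetric completions.
\end{Remark}

\subsection{Proof of Theorem 1}

The plan is to split $\|G\|_*-\|G_0\|_*$ into one term per row. Lemma 1 relates these terms two at a time, and Lemma 2 adds them in pairs.

For $n=1$ no entry is missing, so let $n\ge2$, and let $G$ be feasible for (\ref{eq.opt}). Since $G$ is symmetric, $G=U\Lambda U^T$ with $U$ orthogonal and $\Lambda$ diagonal. Write $\Lambda=S|\Lambda|$, where $S$ is diagonal with diagonal entries $\pm1$, and let $\av_i^T$ be row $i$ of $U|\Lambda|^{1/2}$. Then
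\[
G(i,j)=\av_i^TS\av_j,\qquad \|G\|_*=\sum_{i=0}^{n-1}\|\av_i\|^2 .
\]
Define $d_i=\|\av_i\|^2-h^{2i}$. As $\|G_0\|_*=\|\hv\|^2=\sum_i h^{2i}$, we have
\begin{equation}\label{eq.gap}
\delta:=\|G\|_*-\|G_0\|_*=\sum_{i=0}^{n-1}d_i .
\end{equation}

\begin{Lemma}
If $0\le i\le j$ and $i+j\le n-1$, then
\[
d_j+h^{2(j-i)}d_i=\|\av_j-h^{j-i}S\av_i\|^2\ \ge\ 0 .
\]
\end{Lemma}

\begin{proof}
We have $\|S\av_i\|=\|\av_i\|$ and $\av_j^TS\av_i=h^{i+j}$. So the square expands to
\[
(d_j+h^{2j})-2h^{2j}+h^{2(j-i)}(d_i+h^{2i}),
\]
and the terms in $h^{2j}$ cancel.
\end{proof}

\begin{Lemma}
$\delta\ \ge\ (1-h^{2n-2})\,d_0\ \ge\ 0$.
\end{Lemma}

\begin{proof}
Lemma 1 with $j=i$ gives $d_i\ge0$ whenever $2i\le n-1$. For a pair $i<j$ with $i+j=n-1$, Lemma 1 then gives
\[
d_i+d_j\ \ge\ (1-h^{2(j-i)})\,d_i\ \ge\ 0 .
\]
The sum (\ref{eq.gap}) consists of these pairs and, for odd $n$, the middle term $d_{(n-1)/2}\ge0$. It is therefore at least the contribution of the pair $(0,n-1)$.
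\end{proof}

By Lemma 2, $\delta\ge0$, so $G_0$ is a minimizer. Suppose that $\delta=0$. Since $|h|<1$, Lemma 2 forces $d_0=0$. Lemma 1 with $i=0$ now reads
\[
d_j=\|\av_j-h^jS\av_0\|^2,\qquad j=0,\dots,n-1 .
\]
These squares add up to $\delta=0$, so $\av_j=h^jS\av_0$ for every $j$. As $S^3=S$, we obtain for all $i,j$
\[
G(i,j)=h^{i+j}\,\av_0^TS\av_0=h^{i+j}\,G(0,0)=h^{i+j}.
\]
Thus $G=G_0$, and Theorem 1 is proved. \qed

\section{Discussions}

The same proof covers a complex pole with $|h|<1$ and complex Hankel completions, a case due to Usevich and Comon \cite{uc2}. Choose $|\omega|=1$ with $\omega h=|h|$. Multiplying each $G(i,j)$ by $\omega^{i+j}$ preserves the singular values and reduces the problem to $h\ge0$. By Takagi's theorem \cite[Section 4.4]{hj}, a complex symmetric $G$ equals $U\Sigma U^T$, with $U$ unitary and $\Sigma$ the diagonal matrix of its singular values. Let $\av_i^T$ be row $i$ of $U\Sigma^{1/2}$, so that $G(i,j)=\av_i^T\av_j$. Both lemmas hold with the conjugate $\overline{\av}_i$ in place of $S\av_i$. Then $\delta=0$ gives $\av_j=h^j\overline{\av}_0$, and hence $G(i,j)=h^{i+j}\overline{G(0,0)}=h^{i+j}$.

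Returning to the real case, the two lemmas also bound the distance from a completion to $G_0$, with a constant independent of $n$.

\begin{Proposition}
Every $G$ feasible for (\ref{eq.opt}) satisfies
\[
\|G-G_0\|_*\le\frac{14}{1-h^2}\,\bigl(\|G\|_*-\|G_0\|_*\bigr).
\]
\end{Proposition}

\begin{proof}
Assume $n\ge2$, and let $C$ have rows $\cv_j^T$, where $\cv_j=\av_j-h^j\av_0$. Since $G(i,0)=G(0,i)=h^i$, we have $\cv_i^TS\cv_j=G(i,j)-h^{i+j}$. So $G-G_0=CSC^T$, which is a signed sum of the outer products of the columns of $C$. The triangle inequality gives $\|G-G_0\|_*\le\sum_j\|\cv_j\|^2$. Next,
\[
\cv_j=(\av_j-h^jS\av_0)-h^j(\av_0-S\av_0),
\]
so Lemma 1 yields $\|\cv_j\|^2\le2(d_j+h^{2j}d_0)+4h^{2j}d_0$. Summing over $j$,
\[
\|G-G_0\|_*\le2\delta+6\|\hv\|^2d_0 .
\]
Finally,
\[
\|\hv\|^2\le2\sum_{j=0}^{n-2}h^{2j}=\frac{2(1-h^{2n-2})}{1-h^2},
\]
so $\|\hv\|^2d_0\le2\delta/(1-h^2)$ by Lemma 2.
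\end{proof}

This gives one answer to the question on noisy data raised in \cite{dp}. Suppose that the known entries are taken from $G_0+N$ with $N\in\mathcal{H}_n$, and let $\hat G$ be a Hankel completion of least nuclear norm. Then $\|\hat G\|_*\le\|G_0+N\|_*$. The matrix $\hat G-N$ is feasible for (\ref{eq.opt}) and has nuclear norm at most $\|G_0\|_*+2\|N\|_*$. Applying Proposition 1 to it gives
\[
\|\hat G-G_0\|_*\le\Bigl(1+\frac{28}{1-h^2}\Bigr)\|N\|_* .
\]

Two questions are not treated here. (1) With several poles, the experiments in \cite{dp} show that recovery can fail, while it succeeds for sufficiently small poles \cite{uc2}. Can a block version of Lemma 1 give a useful explicit radius? (2) When fewer entries are missing, the experiments in \cite[Section 4.2]{gu} indicate that the sufficient condition given there for one pole is not tight. Can a weighted pairing of rows with columns improve it?

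\end{document}
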